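# Limits to the Separation of Mean and Association Structures with Clustered Binary Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal models for clustered binary data give the means and the odds ratios separate regressions, and variable selection presumes that a covariate can belong to the first without belonging to the second. We show that this presumption fails in large clusters as soon as third-order odds ratios are specified. If the second- and third-order odds ratios are constant and the mean depends on a continuous within-cluster covariate, then no joint distribution exists for sufficiently large clusters, unless both odds ratios equal one. This holds however weak the association and however narrow the range of the means. For arbitrary association structures with bounded pairwise log odds ratios, separation from the means forces each response to have a bounded number of appreciably associated partners. In the converse direction, a dimension-free summability condition makes the multivariate logistic model compatible with all means, and makes the multivariate Plackett construction of Molenberghs and Lesaffre a proper distribution in every dimension. Finally, for a small common log odds ratio $h>0$, the usual GEE2 working covariance matrix is indefinite in clusters of size of order $h^{-3}$.

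## 1. INTRODUCTION

Odds ratios are a standard measure of association for binary responses observed in families, schools or communities. They underlie the estimating equations of Lipsitz, Laird & Harrington (1991), the second-order generalized estimating equations (GEE2) of Liang, Zeger & Qaqish (1992), and the alternating logistic regressions of Carey, Zeger & Diggle (1993). Molenberghs & Lesaffre (1994), extending Plackett (1965), and Glonek & McCullagh (1995) obtained likelihoods by specifying marginal odds ratios of every order. A main attraction is that the odds ratio of a $2\times2$ table is not restricted by its margins; see Touloumis (2026) for a recent use of this argument. Gao & Yi (2012) build a selection procedure on this separation. They select covariates first for the mean and then for the association, optionally requiring that a covariate dropped from the former be dropped from the latter. Covariates that affect only the mean are central to such a hierarchy.

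Separately specified tables need not come from a joint distribution. Bergsma & Rudas (2002) characterized the marginal parameterizations in which all parameter values are compatible. The multivariate logistic one is not among them for three or more responses (see also Lupparelli, Marchetti & Bergsma, 2008). Chaganty & Joe (2006) and Qaqish & Ivanova (2006) gave compatibility conditions for given means and odds ratios, and Fontana, Perrone & Rapallo (2026) studied tables with uniform margins. Joe (1997, Section 4.8) noted that the Molenberghs–Lesaffre construction had not been proved to be a proper distribution. Conditional odds ratios are free of the means (Fitzmaurice & Laird, 1993; Lin, 2026), but they change when a member of the cluster is removed.

These results show that some choices of marginal odds ratios are incompatible with some means. They leave open whether there is any nontrivial choice, for instance a weak positive exchangeable association, that can be held fixed while the means and the cluster size vary. We prove that there is no exchangeable choice, and that the obstruction first appears at third order. For general structures we show that separation requires short-range association, and that sufficiently weak short-range association achieves it at all orders. We also show that the obstruction is visible in the GEE2 weight matrix.

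Section 2 fixes notation and Section 3 describes the questions and methods. Section 4 states the results, Section 5 gives an example with eleven responses, and Section 6 concludes. The proofs are in the appendices.

## 2. NOTATION AND MODEL FORMULATION

Consider one cluster $V=\{1,\dots,m\}$ with binary responses $Y_j$ and means $\mu_j\in(0,1)$, conditionally on all covariates. For nonempty $S\subseteq V$, let $p_S$ be the table of $(Y_j)_{j\in S}$ and set
$$
\lambda_S=\sum_{y\in\{0,1\}^S}(-1)^{|S|-\sum_j y_j}\log p_S(y).
$$
Thus $\lambda_j=\operatorname{logit}\mu_j$, and $\lambda_{jk}$ is the pairwise log odds ratio. The parameter $\lambda_{jkl}$ is the difference between the log odds ratios of $(Y_k,Y_l)$ given $Y_j=1$ and given $Y_j=0$. A specification of some of the $\lambda_S$ is *compatible* if, under some law on $\{0,1\}^V$, the corresponding tables are positive and have these parameters.

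The proper margins of $p_S$ determine it up to adding a multiple of $(-1)^{|S|-\sum y_j}$, and $\lambda_S$ has a positive derivative in that direction. Hence the parameters $\lambda_U$, $U\subseteq S$, determine $p_S$. The compatible values form an open set, on which $p_S$ is real analytic (Glonek & McCullagh, 1995; Bergsma & Rudas, 2002).

We also use $Z_j=2Y_j-1$. A pair with $EZ_j=s$, $EZ_k=t$ and $EZ_jZ_k=r$ has odds ratio $A/B$, where
$$
A(s,t,r)=(1+r)^2-(s+t)^2,\qquad B(s,t,r)=(1-r)^2-(s-t)^2 .
$$
Its covariance has the sign of its log odds ratio. For an odds ratio $\psi>1$, put $\theta=1/(\psi-1)$ and $b=\sqrt{1+\theta}$. Plackett's formula for $r$ reads
$$
R(s,t)=1+2\theta-\sqrt{4\theta(b^2-st)+(s-t)^2}. \tag{1}
$$
The function $R$ is real analytic on $(-b,b)^2$. It is continuous on $[-b,b]^2$ and satisfies $A=\psi B$ there.

## 3. METHODOLOGY

### 3.1 OBJECTIVES AND ISSUES

We ask three questions. (a) Can a covariate enter the mean alone, whatever the cluster size? (b) Which association structures can be combined with freely varying means? (c) When existence fails, does this affect quantities that are computed in practice?

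For (a), let $x_j$ be a within-cluster covariate and consider the model
$$
\lambda_j=\beta_0+\beta_1x_j,\qquad \lambda_{jk}=\alpha_0+\alpha_1(x_j+x_k),\qquad \lambda_{jkl}=\gamma(x_j,x_k,x_l), \tag{2}
$$
where $\gamma$ is a symmetric polynomial of any degree. Parameters of order four and above are unrestricted. The covariate enters the mean alone when $\beta_1\ne0$, $\alpha_1=0$ and $\gamma$ is constant.

### 3.2 CONTINUATION AND EXPANSION

In a large cluster, the average of those $Z_j$ with mean near $s$ approaches a random variable $g(s)$. By (1), $g$ continues analytically to $(-b,b)$, beyond the values of $s$ that are possible means. A constant third-order odds ratio remains constant under this continuation. We show that the singularity at $b$ forces it to exceed one, while the singularity at $-b$ forces it to be less than one.

For existence, we expand the logarithms of all marginal tables at once in powers of the association parameters. The coefficients are dominated by a generating function for trees, whose convergence does not depend on $m$.

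## 4. THEORY

**Theorem 1.** *Let $x_1,x_2,\dots$ have infinitely many limit points in some bounded interval. If (2) is compatible for every $m$, then either*

*(i) $\beta_1=\alpha_1=0$ and $\gamma$ is constant; or*

*(ii) $\alpha_0=\alpha_1=0$ and $\gamma\equiv0$.*

The hypothesis holds almost surely for independent draws from any continuous distribution. In case (i) the covariate has no effect in (2). In case (ii) every three responses are independent. Thus every model (2) with both a covariate effect and an association is empty beyond some cluster size.

The next result requires neither exchangeability nor a regression form.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $M\ge1$ there is an integer $n_0$ with the following property. Fix any $m$ and any values $\lambda_{jk}\in[-M,M]$ and $\lambda_{jkl}\in\mathbb R$. Suppose that some unit $j$ has at least $n_0$ partners $k$ with $|\lambda_{jk}|\ge\varepsilon$. If $\mu_1,\dots,\mu_m$ are drawn independently from densities bounded by $M$, then they are compatible with these values with probability at most $\varepsilon$.*

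In particular, suppose that an association structure with $|\lambda_{jk}|\le M$ is compatible with all means in an interval of length $1/M$. Then each row of $(\lambda_{jk})$ has fewer than $n_0$ entries of size at least $\varepsilon$, whatever the cluster size. A stronger restriction on the rows is sufficient.

**Theorem 3.** *Let $m$ be arbitrary, and suppose that*
$$
\max_{j}\sum_{S\ni j,\ |S|\ge2}280^{|S|}\,|\lambda_S|\le1. \tag{3}
$$
*Then $(\lambda_S)_{|S|\ge2}$ is compatible with every $\mu\in(0,1)^m$. Moreover, there is a random vector $(U_1,\dots,U_m)$ with uniform margins and a positive analytic density such that, for every $\mu$, the indicators $Y_j=I(U_j\le\mu_j)$ have these association parameters.*

The second assertion says that the Molenberghs–Lesaffre construction is a proper distribution under (3). Their ordinal model then has positive cell probabilities for all strictly ordered cut-points.

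GEE2 requires the covariance matrix of $(Y_j,\,Y_jY_k)$. A usual working version is computed from the tables of at most four responses, with third- and fourth-order parameters set to zero (Liang, Zeger & Qaqish, 1992).

**Theorem 4.** *Fix three distinct numbers in $(0,1)$. There are $h_0>0$ and $C<\infty$ with the following property. Let $0<h\le h_0$, let all $\lambda_{jk}=h$, and let the means take the three given values, each at least $Ch^{-3}$ times. Then all the working four-way tables are positive, but the GEE2 working covariance matrix has a negative eigenvalue.*

Let $m^*(h)$ be the largest $m$ for which the model with $\lambda_{jk}=h$ and all higher parameters zero is compatible with all means. Theorem 1 shows that $m^*(h)$ is finite for every $h\neq0$. Theorems 3 and 4 give
$$
c\,h^{-1}\le m^*(h)\le C'h^{-3}\qquad(0<h\le h_0) \tag{4}
$$
for positive constants $c$ and $C'$.

The following complement shows that the third-order specification in Theorem 1 cannot be dropped.

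**Proposition 5.** *A common pairwise odds ratio $\psi\ge1$, with higher orders unspecified, is compatible with all means for every $m$.*

## 5. AN EXAMPLE

When all orders are specified, failure can occur in small clusters and with equal means.

**Proposition 6.** *Let $\mu_j=1/2$, $\lambda_{jk}=\log\psi$ and $\lambda_S=0$ for $|S|\ge3$. For all sufficiently large $\psi$, this specification is compatible if and only if $m\le10$.*

## 6. CONCLUSION

In an arbitrarily large cluster with a common pairwise odds ratio different from one, a continuous covariate that affects the mean must also affect the third-order association. No polynomial predictor describes that effect. Procedures that specify only pairwise odds ratios, including that of Gao & Yi (2012), avoid this obstruction. Likelihood methods and GEE2 weights based on higher-order marginal odds ratios do not.

Three quantitative matters remain open. The proofs of Theorems 1 and 2 use compactness and give no numerical cluster size. The constant in (3) has not been optimized and covers only weak association. We have also not determined the exact order of $m^*(h)$ within (4).

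## APPENDIX A: AUXILIARY LEMMAS

Put $\tau_{jkl}=\operatorname{logit}^{-1}\lambda_{jkl}$. A three-way table satisfies
$$
(1-\tau)\,p_{111}p_{100}p_{010}p_{001}=\tau\,p_{110}p_{101}p_{011}p_{000}, \tag{5}
$$
an equation that makes sense for all $\tau\in[0,1]$. The first lemma is a standard argument of de Finetti type; see Mai (2019) for background.

**Lemma A1.** *Let $T$ be countable. Consider a sequence of joint laws in which each $(t,k)\in T\times\mathbb N$ eventually labels a unit, with distinct labels for distinct units. Suppose that the $\lambda_j$, $\lambda_{jk}$ and $\tau_{jkl}$ of labelled units have finite limits that depend only on their row labels $t$.*

*Then the labelled responses converge in law along a subsequence to an array $(Z_{tk})$, whose row averages converge in $L^2$ to variables $g(t)\in[-1,1]$. The product moments of at most three of the $g(t)$, with repetitions allowed, equal those of distinct entries in the corresponding rows.*

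*Proof.* The subsequence exists by compactness. The limiting two-way tables are determined by the row labels, and the limiting three-way tables satisfy (5). Among nonnegative tables with given two-way margins, one product in (5) strictly increases as the other strictly decreases. So the three-way tables are also determined by the row labels.

Within a row, $EZ_{tk}Z_{tl}$ is constant for $k\ne l$, so the row averages are Cauchy in $L^2$. The moment assertion follows from boundedness, since terms with repeated indices form a vanishing fraction of each average. ∎

The next continuation principle is classical; compare Calabi (1953).

**Lemma A2.** *Let $J$ be an open interval and $K$ a real analytic function on $J^2$. Let $T\subseteq J$ have an accumulation point in $J$. If $g:T\to L^2$ satisfies $Eg(s)g(t)=K(s,t)$, then $g$ extends to a real analytic map $J\to L^2$ satisfying the same identity.*

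*Proof.* Take distinct $t_n\in T$ tending to $t_*\in J$. Inner products of the divided differences $g[t_n,\dots,t_{n+k}]$ are divided differences of $K$. Therefore these vectors converge as $n\to\infty$ to vectors $g_k$ with
$$
Eg_kg_l=\frac{\partial_1^k\partial_2^lK(t_*,t_*)}{k!\,l!},\qquad Eg_kg(t)=\frac{\partial_1^kK(t_*,t)}{k!}\quad(t\in T).
$$
By Cauchy's estimates, $\sum_kg_k(s-t_*)^k$ converges on an interval about $t_*$. The displayed identities show that the sum extends $g$ and preserves $Eg(s)g(t)=K(s,t)$. The length of the interval is bounded below when $t_*$ ranges over a compact subset of $J$, so repeating the construction covers $J$. ∎

For the main lemma, fix $\psi>1$ and a set $T\subset(-1,1)$ with an accumulation point in $(-1,1)$. Let $g(s)\in[-1,1]$, $s\in T$, satisfy
$$
Eg(s)=s,\qquad Eg(s)g(t)=R(s,t). \tag{6}
$$
By Lemma A2 and the identity theorem, $g$ extends analytically to $(-b,b)$ and (6) persists. Since $R$ is continuous on the closed square, $g$ extends continuously in $L^2$ to $[-b,b]$.

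Fix $s_0\in T$, put $u_\pm=(1\pm s_0)/2$, and define
$$
E_\pm X=E[\{1\pm g(s_0)\}X]/(2u_\pm).
$$
These are expectations under probability measures with bounded densities, and $E=u_+E_++u_-E_-$. Let $A_\pm(s,t)$ and $B_\pm(s,t)$ denote $A$ and $B$ evaluated at $(E_\pm g(s),E_\pm g(t),E_\pm g(s)g(t))$. For rows $s_0,s,t$, equation (5) becomes
$$
(1-\tau)A_+B_-=\tau A_-B_+. \tag{7}
$$

**Lemma A3.** *(a) There is no constant $\tau\in[0,1]$ for which (7) holds on $T^2$.*

*(b) The ratio $A_+B_-/(A_-B_+)$ has a finite positive limit as $s,t\downarrow-1$.*

*Proof.* (a) Suppose that (7) holds on $T^2$. By analyticity and continuity it holds on $[-b,b]^2$. Put
$$
y_\pm=E_\pm g(b),\qquad \rho_\pm=E_\pm g(b)^2-1 .
$$
By (6), $u_+y_++u_-y_-=b$ and $u_+\rho_++u_-\rho_-=2\theta$.

*Step 1: $1<y_+<b<y_-$.* Let $e=b-s_0$ and $X=\sqrt{4\theta be+e^2}$. From (1),
$$
y_+=\frac{b+1+2\theta-X}{1+b-e}.
$$
Thus $1<y_+<b$ is equivalent to $\theta+be<X<2\theta+e$. Both inequalities hold, because
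$$
X^2-(\theta+be)^2=\theta(1-s_0^2),\qquad (2\theta+e)^2-X^2=4\theta(b-1)(1+s_0).
$$
It follows that $y_->b$.

Jensen's inequality gives $\rho_\pm\ge y_\pm^2-1>0$. At $(b,b)$ we therefore have $A_\pm\ge B_\pm=\rho_\pm^2>0$, so $0<\tau<1$. At that point $A_\pm/B_\pm=\Phi(y_\pm,\rho_\pm)$, where
$$
\Phi(y,\rho)=\frac{(2+\rho)^2-4y^2}{\rho^2},\qquad \frac{\partial\Phi}{\partial\rho}=\frac{4\{2(y^2-1)-\rho\}}{\rho^3}.
$$
Define $d_\pm=2(y_\pm^2-1)-\rho_\pm$. Then
$$
u_+d_++u_-d_-=2(b-y_+)(y_--b)>0. \tag{8}
$$

*Step 2: $d_+\ge0$ and $d_-\ge0$.* With $X_s=\{4\theta(b^2-s^2)\}^{1/2}$, equation (1) gives
$$
Eg'(s)^2=\frac{2\theta+1}{X_s}+\frac{4\theta^2s^2}{X_s^3}\longrightarrow\infty\qquad(s\uparrow b).
$$
For fixed $t\in(-b,b)$, however, $Eg'(s)g(t)=\partial_sR(s,t)$ remains bounded. Since $g'(s)$ lies in the closed span of the $g(t)$, the unit vectors $g'(s)/\|g'(s)\|$ tend weakly to zero in $L^2$. The densities defining $E_\pm$ are bounded, and $g(s)\to g(b)$ in $L^2$. Hence
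$$
E_\pm g'(s)=o(\|g'(s)\|),\qquad E_\pm g'(s)g(s)=o(\|g'(s)\|). \tag{9}
$$

Near $(b,b)$, equation (7) says that $\log(A_+/B_+)-\log(A_-/B_-)$ is constant. Apply $\partial_s\partial_t$ and set $t=s$. Each chain-rule term involving second derivatives of $\log(A/B)$ is a bounded multiple of a product of two quantities from (9). Therefore
$$
k_+E_+g'(s)^2-k_-E_-g'(s)^2=o(\|g'(s)\|^2),
$$
where $k_\pm=\partial_\rho\log\Phi(y_\pm,\rho_\pm)$ has the sign of $d_\pm$.

Since $u_+E_+g'(s)^2+u_-E_-g'(s)^2=\|g'(s)\|^2$, the numbers $d_\pm$ cannot have strictly opposite signs. One of them is positive by (8), so both are nonnegative.

*Step 3: $\Phi(y_+,\rho_+)>\psi>\Phi(y_-,\rho_-)$.* Direct calculation gives
$$
\Phi(y,\rho)-\psi=\frac4{\theta\rho^2}\left\{\theta(b^2-y^2)-(\theta-\rho/2)^2\right\}. \tag{10}
$$
This is negative at $(y_-,\rho_-)$, because $y_->b$.

Put $\delta=\theta-\rho_+/2=b^2-y_+^2+d_+/2$. We have $u_+=(y_--b)/(y_--y_+)$, so (8) and Step 2 give $0\le d_+\le2(b-y_+)(y_--y_+)$. Thus
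$$
0<\delta\le(b-y_+)(b+y_-). \tag{11}
$$
Write $b=1+2a$, $y_+=1+2p$ and $y_-=1+2w$. Then $0<p<a<w$ and $\theta=4a(1+a)$. The identity $A=\psi B$ at $(s_0,b,R(s_0,b))$ reads $(1+p)w=\psi p(1+w)$, that is,
$$
\theta(w-p)=p(1+w). \tag{12}
$$
Since $p<\theta/4$, this gives $w-a<(1+w)/4$, or $1+w<4(1+a)/3$. Insert this bound and $w-p\ge w(a-p)/a$ into (12). The result is $p\ge3w(a-p)$, or
$$
(1+3w)(a-p)\le a .
$$
Also $w<(1+4a)/3<(1+a)^2$, so $(1+a+w)^2\le(1+3w)(1+a)^2$. Hence
$$
(b-y_+)(b+y_-)^2=8(a-p)(1+a+w)^2\le8a(1+a)^2<\theta(b+y_+).
$$
By (11), $\delta^2<\theta(b^2-y_+^2)$. So (10) is positive at $(y_+,\rho_+)$.

*Step 4.* Step 3 and (7) give $\tau>1/2$. The process $-g(-s)$, with $-s_0$ in place of $s_0$, also satisfies (6). It satisfies (7) with $1-\tau$ in place of $\tau$. Hence $\tau<1/2$, a contradiction.

(b) By (6), $E\{1+g(-1)\}^2=0$. Thus $\{1+g(s)\}/(1+s)\to W=g'(-1)$ in $L^2$ as $s\downarrow-1$. Letting $s\downarrow -1$ in the odds ratio identity for the pair $(s_0,s)$ gives $E_+W=\psi E_-W$. Since $EW=1$, both are positive. Therefore $A_\pm/B_\pm\to E_\pm W^2/(E_\pm W)^2\in[1,\infty)$. ∎

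## APPENDIX B: PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Choose a bounded, countably infinite set $T$ of limit points, and disjoint subsequences of $(x_j)$ converging to its members. Apply Lemma A1, labelling units farther and farther along these subsequences. This gives variables $g(x)$, $x\in T$, with
$$
Eg(x)=s(x)=\tanh\{(\beta_0+\beta_1x)/2\},\qquad Eg(x)g(x')=K(x,x'),
$$
where $K$ is the product moment prescribed by (2). It is real analytic on $\mathbb R^2$, so by Lemma A2 both identities extend to all real $x,x'$.

The variance $K(x,x)-s(x)^2$ has the sign of $\alpha_0+2\alpha_1x$, and it is nonnegative for every real $x$. Hence $\alpha_1=0$ and $\alpha_0\ge0$.

If $\alpha_0=0$, each $g(x)$ is constant. The limiting three-way tables are then product tables, so $\gamma$ vanishes on $T^3$ and hence identically. This is case (ii).

If $\alpha_0>0$ and $\beta_1=0$, then $K$ is constant and all the $g(x)$ equal one variable $g$. The pair tables are positive, so $\Pr(|g|<1)>0$. All limiting three-way tables are therefore equal and positive, and $\gamma$ is constant. This is case (i).

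Finally, suppose that $\alpha_0>0$ and $\beta_1\ne0$. Reindex $g$ by $s(x)$, so that (6) holds with $\psi=e^{\alpha_0}$. Fix $x_0\in T$ and put $s_0=s(x_0)$. Then
$$
A_+B_-=e^{\gamma(x_0,x,x')}A_-B_+
$$
for $x,x'\in T$, and by analyticity for all real $x,x'$. By Lemma A3(b), the polynomial $\gamma(x_0,x,x')$ has a finite limit as $\beta_1x$ and $\beta_1x'$ tend to $-\infty$. It is therefore bounded on a quadrant, and hence constant in $(x,x')$. This contradicts Lemma A3(a). ∎

**Proof of Theorem 2.** Suppose that there are counterexamples with arbitrarily many partners, and call the central unit $0$. By Ramsey's theorem, for each $n$ some counterexample contains a set $V_n$ of $n$ partners with two properties. The $\lambda_{0k}$, $k\in V_n$, have a common sign. Within $V_n$, the pairwise log odds ratios vary by at most $1/n$, and so do the values of $\tau$. Along a subsequence the sign is fixed, and these values converge to some $\log\psi\in[-M,M]$ and $\tau\in[0,1]$.

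The expected empirical distribution function of $(\mu_k)_{k\in V_n}$ is $M$-Lipschitz. By Chebyshev's inequality on a grid, the empirical distribution function is uniformly within $o_p(1)$ of it. Also $\mu_0\in[\delta,1-\delta]$ with probability at least $1-\varepsilon/2$, where $\delta=\varepsilon/(4M)$.

Compatibility has probability greater than $\varepsilon$. We can therefore select compatible realizations for which, along a further subsequence, $\mu_0$ converges in $(0,1)$ and the empirical distributions converge to a continuous distribution.

Choose countably infinitely many support points of this distribution in a compact subinterval of $(0,1)$. The number of means in any neighbourhood of such a point tends to infinity. A diagonal choice of units therefore meets the hypotheses of Lemma A1, and we retain $Z_0$ in the limit. Index the rows by $s=2\mu-1$.

For a fixed row $s$, the covariances $\operatorname{cov}(Z_0,Z_{sk})$ have one sign and are bounded away from zero. Thus $\operatorname{cov}\{Z_0,g(s)\}\ne0$. So $g(s)$ has positive variance, which means that $\psi>1$. Now (6) and (7) hold, contrary to Lemma A3(a). ∎

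**Proof of Theorem 3.** *Step 1: a recursion.* Represent all marginal cells by $y\in\{*,0,1\}^V$, where $*$ marks an omitted response. Let $e^{f(y)}$ be the probability of the cell divided by its probability under independence with means $\mu$. Consistency of the tables means that, for each $j$ and with the other coordinates fixed,
$$
e^{f(y_j=*)}=\mu_je^{f(y_j=1)}+(1-\mu_j)e^{f(y_j=0)}. \tag{13}
$$
Put $\xi_j=y_j-\mu_j$ and $q_j=1$ if $y_j\ne*$, and $\xi_j=q_j=0$ otherwise. Then
$$
q_j^2=q_j,\qquad \xi_jq_j=\xi_j,\qquad \xi_j^2=(1-2\mu_j)\xi_j+\mu_j(1-\mu_j)q_j. \tag{14}
$$
The monomials $\xi^Sq^W=\prod_{j\in S}\xi_j\prod_{j\in W}q_j$, with $S\cap W=\emptyset$, form a basis for functions of $y$. Take the alternating sum of $f$ over $\{0,1\}^S$, with $*$ elsewhere. This shows that the coefficient of $\xi^S$ in $f$ is $\lambda_S$ if $|S|\ge2$, and zero otherwise.

Write $f=f|_{y_j=*}+\xi_jD_jf+q_jN_jf$, where $D_jf$ and $N_jf$ do not depend on $y_j$. Then (13) is equivalent to $N_jf=-\kappa(\mu_j,D_jf)$, where
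$$
\kappa(\mu,z)=\log\{1+\mu(e^z-1)\}-\mu z=\sum_{r\ge2}\kappa_r(\mu)z^r .
$$
Each $\kappa_r$ is a polynomial of degree at most $r$.

For fixed $\mu$ and small association parameters, expand $f=\sum_G\lambda^Gf_G$. Here $G$ runs over nonempty multisets of subsets of size at least two, called edges, and $\lambda^G=\prod_{S\in G}\lambda_S$. Let $d_j(G)$ count the edges containing $j$, and let $[G]$ be the union of the edges. Comparing coefficients gives
$$
N_jf_G=-\sum_{r\ge2}\kappa_r(\mu_j)\sum_{G_1+\dots+G_r=G}\ \prod_{l=1}^rD_jf_{G_l}. \tag{15}
$$
For a single edge $S$ we have $f_G=\xi^S$. For any other $G$, each monomial of $f_G$ contains some $q_j$, so its coefficient is determined by (15). By induction, the coefficients of $f_G$ are polynomials in $(\mu_j)_{j\in[G]}$, and its monomials satisfy $S\cup W=[G]$.

Let $\|f_G\|$ be the largest modulus of these coefficients over the complex polydisc $|\mu_j-1/2|\le1$. On this polydisc, $|\kappa_r|\le4^r$ by Cauchy's estimate on $|z|=1/4$. By (14), the norm of a product of two such functions is at most the product of their norms, times $4$ for each shared coordinate.

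*Step 2: a majorant.* Define formal power series in variables $a_S$ by
$$
H_j=1+\sum_{S\ni j}a_SH^S,\qquad \Omega=\sum_Sa_SH^S+\sum_j(\log H_j-H_j+1)=\sum_G\omega_Ga^G,
$$
where $H^S=\prod_{k\in S}H_k$. The expression for $\Omega$ is stationary in each $H_j$, so $\partial\Omega/\partial a_S=H^S$. Consequently $\omega_G\ge0$, with $\omega_G=1$ for a single edge, and the coefficient of $a^G$ in $H_j$ is $d_j(G)\omega_G$.

We have $H_j=1/(1-\varphi_j)$, where $\varphi_j=\sum_{S\ni j}a_SH^{S\setminus j}$ has nonnegative coefficients and only terms with $d_j\ge1$. Grade these series by $d_j$. The part $H_{j,d}$ of degree $d$ is the sum of $\prod_i\varphi_{j,k_i}$ over all compositions $(k_i)$ of $d$.

For fixed positive integers $n_1,\dots,n_r$ with sum $d$, concatenation of compositions is injective. So $\prod_lH_{j,n_l}\le H_{j,d}$ coefficientwise. When $d_j(G)=d$, this says
$$
\sum_{\substack{G_1+\dots+G_r=G\\ d_j(G_l)=n_l}}\ \prod_l\omega_{G_l}\le\frac d{n_1\cdots n_r}\,\omega_G. \tag{16}
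$$

We now prove, by induction on the number of edges, that
$$
\|f_G\|\le\omega_G\prod_{k\in[G]}\frac{140^{d_k(G)-1}}{d_k(G)}. \tag{17}
$$
This is clear for one edge. Otherwise insert the inductive bounds into (15), in which only terms with $j\in[G_l]$ for all $l$ are nonzero, and compare with the right side of (17).

A coordinate $k\ne j$ that belongs to $r_k$ of the sets $[G_l]$ contributes a relative factor of at most $r_k(4/140)^{r_k-1}\le1$. Coordinate $j$ contributes $140^{1-r}d/(n_1\cdots n_r)$. By (16), the total relative factor is at most
$$
\sum_{r\ge2}4^r140^{1-r}\sum_{n_1+\dots+n_r=d}\Bigl(\frac d{n_1\cdots n_r}\Bigr)^2\le\sum_{r\ge2}4^r140^{1-r}7^{r-1}=1 .
$$
Here we used $\sum_{n_1+n_2=d}(1/n_1+1/n_2)^2\le4\pi^2/6<7$ and induction on $r$. This proves (17).

*Step 3: convergence.* Set $a_S=140^{|S|}|\lambda_S|$. By (3), iterating the equations for $H$ from $H_j=1$ keeps every $H_j\le2$. Hence (17) gives
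$$
\sum_{G:\,j\in[G]}140^{|[G]|}\,|\lambda^G|\,\|f_G\|\le H_j-1\le1. \tag{18}
$$
The series for $f$ at parameters $t\lambda$ therefore converges uniformly for complex $|t|\le1$. Identity (13) holds for small real $t$, and so it holds at $t=1$ by analyticity and continuity. Also $f=0$ when at most one coordinate differs from $*$. Thus $f$ defines a positive law with the required means and association parameters.

*Step 4: the density.* Let
$$
\mathcal C(\mu)=\Pr(Y_1=\dots=Y_m=1)=\mu_1\cdots\mu_m\,e^{F(\mu)},
$$
where $F=f(1,\dots,1)$ is analytic in the polydisc. For nonempty $S$, put $w_S=\mu^S\partial_SF$. Then $\partial_1\cdots\partial_m\mathcal C=e^F\Xi_V$. Here $\Xi_W$ is the sum of $\prod w_S$ over all families of disjoint nonempty subsets of $W$, including the empty family.

On the polydisc, $|f_G(1,\dots,1)|\le(5/2)^{|[G]|}\|f_G\|$. Cauchy's estimates with radius $1/2$, together with (18), give on $[0,1]^m$
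$$
\sum_{S\ni j}2^{|S|}|w_S|\le\sum_{G:\,j\in[G]}(25/2)^{|[G]|}|\lambda^G|\,\|f_G\|\le1 .
$$
We finish with Dobrushin's induction for polymer models (see Scott & Sokal, 2005). The claim is that $\Xi_W\ge\Xi_{W\setminus j}/2>0$ for all $j\in W$. If this holds for smaller sets, then
$$
|\Xi_W-\Xi_{W\setminus j}|=\Bigl|\sum_{j\in S\subseteq W}w_S\Xi_{W\setminus S}\Bigr|\le\Xi_{W\setminus j}\sum_{S\ni j}2^{|S|-1}|w_S|\le\tfrac12\Xi_{W\setminus j},
$$
which proves the claim.

Thus $\mathcal C$ has a positive mixed derivative, and it vanishes when any $\mu_j=0$. As $\mu_j\to1$, it tends to the corresponding function for $V\setminus j$, since the two probabilities differ by at most $1-\mu_j$. Hence $\mathcal C$ is a distribution function with uniform margins, and its threshold indicators have the law constructed in Step 3. ∎

**Proof of Theorem 4.** For small $h$, the working tables exist by Theorem 3, and they are consistent by uniqueness. They define a linear functional $\mathcal E$ on polynomials of degree at most four in the $Y_j$, reduced by $Y_j^2=Y_j$. It suffices to find a quadratic polynomial $Q$ with $\mathcal EQ^2<0$, because its working variance is $\mathcal EQ^2-(\mathcal EQ)^2$.

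*Step 1: degrees.* For $|S|\le4$, let $c_S=\mathcal E\prod_{j\in S}(Y_j-\mu_j)$. Treat the pairwise parameters as separate variables, and write $c_S=\sum_G\lambda^Gc_{S,G}$, where $G$ runs over loopless multigraphs on $S$. Put $v_j=\mu_j(1-\mu_j)$.

At coordinate $j$, assign weight one to $\mu_j$ and $\xi_j$, and weight zero to $q_j$. By (14), (15) and induction, $f_G$ has weight at most $d_j(G)$. The same then holds for the coefficient of $\lambda^G$ in $e^f$. Now $c_S$ is $\prod_{j\in S}v_j$ times the coefficient of $\xi^S$ in $e^f$. Thus $c_{S,G}$ is divisible by $v_j$ and has degree at most $d_j(G)+1$ in $\mu_j$. Let $t_G$ be its coefficient of $\prod_j\mu_j^{d_j(G)+1}$.

*Step 2: leading coefficients.* The covariance $c$ of a pair satisfies
$$
c=(1-e^{-h})(\mu_1\mu_2+c)\{(1-\mu_1)(1-\mu_2)+c\}.
$$
Its terms of highest degree therefore solve $c=h(\mu_1\mu_2+c)^2$. Hence $t_G=1,2,5$ for a single, double and triple edge, respectively.

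Next, add a unit $0$ to a model on a set $S'$. Given $Y_0=y$, let the other units follow that model with $\lambda_j$ increased by $\eta(y-\mu_0)$. The resulting law has $\lambda_{0j}=\eta$, and all other association parameters involving $0$ vanish. Its margin on $S'$ changes by $O(\eta^2)$. By smoothness of the parameterization, it agrees to first order with the model that has $\lambda_{0j}=\eta$ and an unchanged margin on $S'$.

Consequently, if $G$ is obtained from $G'$ by attaching the new unit $0$ to $j$ with one edge, then
$$
c_{S'\cup0,\,G}=v_0v_j\bigl(\partial_{\mu_j}c_{S',G'}+c_{S'\setminus j,\,G'}\bigr).
$$
The second term is zero if $G'$ meets $j$, and the first is zero otherwise. In either case $t_G=d_j(G)\,t_{G'}$.

Let $t(n_1,\dots,n_r)$ be the sum of $t_G$ over multigraphs with degrees $n_1,\dots,n_r$. Then
$$
t(1,1)=1,\quad t(1,3)=0,\quad t(3,3)=5,\quad t(1,1,2)=2,\quad t(1,2,3)=6,\quad t(1,1,2,2)=10 .
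$$
For $(1,2,3)$, the only graph is a double edge with a pendant edge. For $(1,1,2,2)$, two paths contribute $4$ each, and an edge disjoint from a double edge contributes $2$.

*Step 3: a negative square.* A polynomial of degree at most four that vanishes at $0$ and $1$ is determined by its values at the three given means. For $n=1,2,3$, let $\ell_n$ be the linear combination of these three values that gives its coefficient of $\mu^{n+1}$. Let $X_n$ be $h^{-n/2}$ times the same combination of the three group averages of $Y_j-\mu_j$. Let $N$ be the smallest group size.

The functional $\ell_{n_1}\otimes\dots\otimes\ell_{n_r}$ annihilates $c_{S,G}$ unless $d_j(G)\ge n_j$ for all $j$. Moreover $\lambda^G=h^{\sum d_j(G)/2}$, and terms with repeated units make up a fraction $O(1/N)$ of a product of group averages. Thus, for $r\le4$ and $\sum n_j\le6$,
$$
\mathcal E\,X_{n_1}\cdots X_{n_r}=t(n_1,\dots,n_r)+O(h^{1/2})+O(N^{-1}h^{-3}).
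$$
For $Q=X_3-X_1X_2+2X_1$ we obtain
$$
\mathcal EQ^2=5+10+4-12+0-8+O(h^{1/2})+O(N^{-1}h^{-3}).
$$
The leading term is $-1$, so $\mathcal EQ^2<0$ when $h_0$ is small and $C$ is large. ∎

**Proof of Proposition 5.** We use minima and maxima of two copies, as in the order-statistic constructions of Baker (2008). Given a law with means $\mu$, define a new law as follows. With probability $1/\psi$, draw independent responses with means $\mu$. Otherwise draw two independent copies from the given law, and return their coordinatewise minimum or maximum with equal probability.

This is a continuous self-map of the compact convex set of laws with means $\mu$, so it has a fixed point. For each pair $j,k$, the fixed point satisfies
$$
p_{11}=\psi^{-1}\mu_j\mu_k+(1-\psi^{-1})(p_{11}+p_{10}p_{01}).
$$
Since $p_{11}-\mu_j\mu_k=p_{11}p_{00}-p_{10}p_{01}$, this is $p_{11}p_{00}=\psi p_{10}p_{01}$. All four cells are positive because the means lie in $(0,1)$. ∎

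**Proof of Proposition 6.** By uniqueness, any solution is exchangeable and invariant under $Y\mapsto1-Y$. Let $p_{k,j}$ be the probability of a particular pattern with $j$ ones among $k$ responses. Put $c_j=p_{2j,j}$, so that $c_0=1$ and $c_1=\epsilon=1/\{2(1+\sqrt\psi)\}$.

Consistency and symmetry give $p_{k,j}=p_{k+1,j}+p_{k+1,j+1}$ and $p_{2j+1,j}=c_j/2$. For $j<k/2$, therefore, $p_{k,j}$ equals $c_j/2$ plus a fixed linear combination of $c_{j+1},\dots,c_{\lfloor k/2\rfloor}$. Parameters of odd order vanish by symmetry.

As $\epsilon\to0$, seek $c_j\asymp\epsilon^{e_j}$ with increasing exponents and $e_1=1$. The equations of orders $4$, $6$ and $8$ require
$$
6e_2=8,\qquad 20e_3=30e_2-12,\qquad 70e_4=16-56e_2+112e_3 .
$$
The solutions $e_2=4/3$, $e_3=7/5$ and $e_4=736/525$ are indeed increasing. At each of these orders, take $c_j=K\epsilon^{e_j}$ with $K$ fixed. For small $\epsilon$, all cells are positive and the parameter of order $2j$ is $(-1)^j\binom{2j}j\log K+O(1)$, with a bound independent of $K$. The intermediate value theorem gives a root of the stated order. Hence the model exists for $m\le9$.

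At order $10$ we have $p_{10,4}=c_4/2-c_5$. As $c_5$ traverses $(0,c_4/2)$, all cells are positive and the parameter takes every real value. So the model exists for $m=10$. At the root,
$$
p_{10,4}^{420}\asymp\epsilon^{20-90e_2+240e_3}c_5^{252}=\epsilon^{236}c_5^{252}.
$$
Since $c_5\le c_4$, it follows that $(p_{10,4}/c_4)^{420}=O(\epsilon^{236-168e_4})=O(\epsilon^{12/25})$. Thus $p_{10,4}=o(c_4)$ and $c_5\sim c_4/2$. An extension to eleven responses would have $p_{11,4}=p_{10,4}-c_5/2<0$, which is impossible. ∎
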